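\documentclass[oneside,10pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cb}{\bar c}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Infinitely divisible limits for inventory costs]{Infinitely Divisible Limits for Costs in Bulinskaya's Inventory Problem When Bounded, Independent Demands Change with the Season}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the possible limit laws for the realized cost of the mean-optimal policy in Bulinskaya's inventory model with delivery delays. The system starts empty, and the demands are independent and uniformly bounded, but their laws may vary arbitrarily with the period and the horizon $n$. Under any norming $b_n\to\infty$, every limit is infinitely divisible with no negative jumps, and if $b_n=o(\sqrt n)$, then every such law occurs. At the scale $\sqrt n$, optimality bounds the second moment of the L\'evy measure. We find the best bound exactly when the probability of prompt delivery is at least the newsvendor's critical ratio, and within a factor of four otherwise.
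\end{abstract}

\maketitle

\section{Saint Petersburg in the Warehouse}

A manager who minimizes an expected cost would like to know that the expectation resembles the bill that will arrive. With the Saint Petersburg Paradox as their warning, \citet{AS18} examined this issue in the inventory model of \citet{B64}. They showed that the cost of the mean-optimal policy is asymptotically normal when the demands share one density with bounded support and a weak form of unimodality.

Here we ask whether the warning can come true in that model. If the demands stay bounded and independent but are free to change with the season, which limit laws can the mean-optimal policy produce?

The costs of single periods are bounded, so one might expect only Gaussian limits. Consider, however, a customer who is almost certain to buy one unit today, after which no one will come for $m$ periods. If the chance of a missed sale is a small multiple of $1/m$, then it is optimal to stock the unit, and the manager accepts a loss of order $m$ with a probability of order $1/m$. For suitable cost rates, Section~\ref{se:seasons} gives a sequence of seasons in which the $j$th costs $2^j+1$ with probability $1/(2^j+6)$ and otherwise costs nothing. The expected total diverges, while the realized total is almost surely finite. We will see that such lotteries, together with their limits, account for all of the limit laws.

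The general theory of non-homogeneous Markov chains does not settle the question. The central limit theorems of \citet{D56}, \citet{SV05}, \citet{P12}, and \citet{AS16} require quantitative mixing, and a chain that remembers its first step can produce any limit law at all. In our setting there is no uniform rate of mixing, and its place has to be taken by the optimality of the policy. Optimality was used in a related spirit by \citet{AGS14} to bound variances by means in a class of reward problems. For changing demands, \citet{ASU26} give concentration bounds for a fixed base-stock level over intervals on which the demand law is constant.

\subsection{The Model: Delays and Changing Demands}

We fix $J>0$, $q\in[0,1]$, and cost rates $c_h>0$ and $0\le c<c_p$, and we write $\cb=c_h+c_p$. A \emph{demand array} specifies, for each horizon $n$, independent demands $D_1,\ldots,D_n$ with values in $[0,J]$. Their laws are known to the manager and are otherwise arbitrary. The dependence on $n$ is usually suppressed.

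The inventory starts at $X_1=0$, and negative values represent a backlog. In period $i$ the manager orders up to a level $y_i\ge X_i$, and then $X_{i+1}=y_i-D_i$. The order arrives at once if $Y_i=1$ and one period late if $Y_i=0$. The $Y_i$ are independent Bernoulli variables with mean $q$, independent of the demands. With $L(z)=c_hz^++c_pz^-$, period $i$ costs
\begin{equation}\label{eq:period}
c(y_i-X_i)+Y_iL(y_i-D_i)+(1-Y_i)L(X_i-D_i).
\end{equation}
As in \citet{K60} and \citet{B64}, the expected total is minimized by a rule $y_i=\max\{X_i,s_i\}$ with deterministic levels $s_i$. We break ties in favor of the smallest order, and we let $\C_n$ be the sum of the costs \eqref{eq:period} under this policy.

\subsection{The Limit Laws}

An infinitely divisible law has \emph{no negative jumps} if its L\'evy measure $\nu$ vanishes on $(-\infty,0)$. Normal laws and point masses are included. We let $\ell_n$ be the length of the longest run of periods whose total expected demand is less than $J$.

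\begin{theorem}[Limit Laws for Mean-Optimal Costs]\label{th:limits}
Let $b_n\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that $(\C_n-a_n)/b_n\Longrightarrow\xi$, possibly along a subsequence, for some demand array and some constants $a_n$. Then $\xi$ is infinitely divisible with no negative jumps.
\item[(ii)] If in addition $\ell_n=o(b_n)$, then $\xi$ is normal or constant.
\item[(iii)] If $b_n=o(\sqrt n)$, then every infinitely divisible law with no negative jumps is the limit of $(\C_n-a_n)/b_n$ for some demand array and some constants $a_n$.
\end{enumerate}
\end{theorem}

Thus the limit can be a Poisson law, a stable law that is totally skewed to the right, or the law that \citet{ML85} found for the Saint Petersburg game. It cannot be uniform, Laplace, or symmetric Cauchy.

Proposition~\ref{pr:variance} below shows that only constants can occur when $b_n/\sqrt n\to\infty$. The scale $\sqrt n$ is therefore critical, and it is there that the cost rates and the delays become visible. We set
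\begin{equation}\label{eq:Lambda}
\gamma=\{(1-q)c_p-qc_h\}^+\qquad\text{and}\qquad \Lambda=c_h(c_p+\gamma)J^2 .
\end{equation}
Here $\gamma$ is the gain from the option to order one period before a sure demand. It vanishes exactly when $q\ge c_p/\cb$.

\begin{theorem}[Jumps at the Critical Scale]\label{th:budget}
For every demand array the sequence $(\C_n-\E\C_n)/\sqrt n$ is tight, and the L\'evy measure of each subsequential limit satisfies
\[
\int_0^\infty x^2\,\nu(dx)\le
\begin{cases}\Lambda&\text{if }q\ge c_p/\cb,\\ 4\Lambda&\text{if }q<c_p/\cb.\end{cases}
\]
Conversely, for every $q$, each centered infinitely divisible law with no negative jumps and variance at most $\Lambda$ is the limit for some demand array.

In particular, if $q\ge c_p/\cb$, then the L\'evy measures that occur are precisely the measures on $(0,\infty)$ with $\int x^2\,\nu(dx)\le c_hc_pJ^2$.
\end{theorem}

Section~\ref{se:background} records the classical tools, and Section~\ref{se:stock} extracts what we need from optimality. The restrictions on the limits are proved in Sections~\ref{se:jumps} and~\ref{se:budget}, and the converses in Section~\ref{se:seasons}.

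\section{Background on Independent Random Variables}\label{se:background}

We use three standard results. The first is the inequality of \citet{H60}: if $f$ and $g$ are bounded functions of independent real variables, with $f$ non-decreasing and $g$ non-increasing in each variable, then $\E[fg]\le\E f\,\E g$.

The second is the bounded differences inequality \citep{M89}. If a function $f$ of $n$ independent variables changes by at most $\beta$ when one variable is changed, then
\begin{equation}\label{eq:bdd}
\log\E e^{\theta(f-\E f)}\le n\beta^2\theta^2/8\qquad\text{for all real }\theta.
\end{equation}

The third concerns \emph{null arrays}, that is, row-wise independent variables $\xi_{n,j}$ with $\max_j\P(|\xi_{n,j}|>\epsilon)\to0$ for each $\epsilon>0$. If the row sums converge in law after translation by constants, then the limit is infinitely divisible, and its L\'evy measure satisfies
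\begin{equation}\label{eq:null}
\sum_j\P(\xi_{n,j}\in\cdot\,)\longrightarrow\nu\qquad\text{vaguely on }\mathbb R\setminus\{0\};
\end{equation}
see \citet[Sections 24 and 25]{GK54}.

\section{What Optimality Says About Old Stock}\label{se:stock}

We write $D[i,t]=D_i+\cdots+D_t$, with empty sums equal to zero, and $\F_t=\sigma\{D_i,Y_i:i\le t\}$. We also put
\[
K=\frac{c_p+\gamma}{c_h}\qquad\text{and}\qquad S=\begin{cases}J&\text{if }\gamma=0,\\2J&\text{if }\gamma>0.\end{cases}
\]

\subsection{The Shelf Life of One Unit}

A unit at height $z$ in the stock of period $i$ is unsold at the end of period $t$ when $D[i,t]<z$. The first lemma says that the policy never buys a unit with a long expected shelf life. The idea of charging each unit for its whole future holding cost is familiar from \citet{LPRS07} and \citet{MT08}.

\begin{lemma}\label{lm:shelf}
One has $s_i\le S$ for all $i$, and $s_i\ge0$ for $i<n$. Moreover,
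\begin{equation}\label{eq:shelf}
\sum_{t=i+1}^n\P(D[i,t]<z)\le K\qquad\text{for all }z\le s_i.
\end{equation}
\end{lemma}

\begin{proof}
Let $L_i(y)=\E L(y-D_i)$. The optimal expected costs from period $i$ onward satisfy $v_{n+1}=0$ and
\begin{align*}
v_i(x)&=-cx+(1-q)L_i(x)+\min_{y\ge x}G_i(y),\\
G_i(y)&=cy+qL_i(y)+\E v_{i+1}(y-D_i).
\end{align*}
By induction these functions are convex and Lipschitz. We use left derivatives, so $L_i'(y)=\cb\,\P(D_i<y)-c_p$. For $g_i=G_i'$ and $w_i=c+v_i'$ we have $w_{n+1}=c$ and
\begin{equation}\label{eq:rec}
g_i(y)=qL_i'(y)+\E w_{i+1}(y-D_i),\qquad w_i=(1-q)L_i'+g_i^+ .
\end{equation}
In particular $w_i\ge-(1-q)c_p$. The optimal level is $s_i=\sup\{y:g_i(y)<0\}$, where $\sup\emptyset=-\infty$.

For $y\le0$, the recursion gives $g_n=c-qc_p$, then $g_{n-1}=-c_p+(c-qc_p)^+<0$, and then $g_i=-c_p$ for $i\le n-2$. For $y>J$ it gives $g_i(y)\ge qc_h-(1-q)c_p$, and for $y>2J$ it gives $g_i(y)\ge0$. This proves the bounds on $s_i$.

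Now let $f_i(y)=\sum_{t=i}^n\P(D[i,t]<y)$. Then $f_i(y)=0$ for $y\le0$, and $f_i(y)=\P(D_i<y)+\E f_{i+1}(y-D_i)$. We claim that
\begin{equation}\label{eq:wlower}
w_i(y)\ge c_hf_i(y)-(2-q)c_p .
\end{equation}
This is clear for $i=n+1$. For the inductive step, start from $w_i(y)\ge L_i'(y)+\E w_{i+1}(y-D_i)$. Use the induction hypothesis on $\{D_i<y\}$, and use $w_{i+1}\ge-(1-q)c_p$ on its complement. The result is \eqref{eq:wlower}.

The same two estimates in the first formula of \eqref{eq:rec} give
\[
g_i(y)\ge c_h\E f_{i+1}(y-D_i)-c_p-\{(1-q)c_p-qc_h\}\P(D_i<y).
\]
For $y<s_i$ the left side is negative, so $\E f_{i+1}(y-D_i)\le K$. Left continuity extends this to $y=s_i$, which proves \eqref{eq:shelf}.
\end{proof}

\subsection{From One Unit to the Whole Stock}

The stock left after period $t$ is
\[
W_t=X_{t+1}^+=\max_{i\le t}\,(s_i-D[i,t])^+\in[0,S].
\]
It is a non-increasing function of the demands. Lemma~\ref{lm:shelf} controls each term in this maximum, but summing over $i$ would lose too much. Instead we assign each height $z$ to a single deterministic period,
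\[
i_t(z)=\max\{i\le t:s_i\ge z\}.
\]
A condition on $i_t(z)$ is understood to fail when this set is empty. We also let $W_t^k$ be the maximum of $(s_i-D[i,t])^+$ over the periods $i$ with $t-k<i\le t$, and we put $W^0_t=0$.

\begin{lemma}[Layer Inequality]\label{lm:layer}
If $h\ge0$ is Borel and vanishes on $(-\infty,0]$, then for every integer $k\ge0$ and every realization of the demands,
\[
\int_{W_t^k}^{W_t}h(x)\,dx\le\int_0^S\1\{i_t(z)\le t-k\}\,h\big(z-D[i_t(z),t]\big)\,dz .
\]
\end{lemma}

\begin{proof}
We may assume that $W_t>0$. On $(0,\max_{i\le t}s_i]$ consider $\chi(z)=z-D[i_t(z),t]$. Since $i_t$ is non-increasing, $\chi$ has slope one apart from finitely many downward jumps. We have $\chi(0+)\le0$, and $\chi(s_i)\ge s_i-D[i,t]$ whenever $i\le t$ and $s_i>0$. Hence the range of $\chi$ contains $(0,W_t]$.

If $i_t(z)>t-k$, then $\chi(z)\le W^k_t$. The remaining values of $z$ therefore cover $(W_t^k,W_t]$, and a change of variables on each linear piece completes the proof.
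\end{proof}

The future holding of the stock $W_t$ is measured by
\[
R_t=\sum_{u>t}(W_t-D[t+1,u])^+ .
\]
When we take $k=0$ and $h(x)=\sum_{u>t}\1\{D[t+1,u]<x\}$ in Lemma~\ref{lm:layer}, the bound \eqref{eq:shelf} gives
\begin{equation}\label{eq:R}
\E R_t\le KS .
\end{equation}
For $u>t$ we have $W_u=\max\{(W_t-D[t+1,u])^+,W_u^{u-t}\}$. Here $W_u^{u-t}$ is the stock of a system that is restarted empty after period $t$, so it is independent of $\F_t$. It follows that
\begin{equation}\label{eq:Theta}
\sum_{u>t}W_u=\sum_{u>t}W^{u-t}_u+\Theta_t,\qquad\text{where }0\le\Theta_t\le R_t .
\end{equation}

\subsection{Cutting the Horizon}

For $0\le a\le e\le n$, let $Z_{a,e}$ be the cost of using the same levels $s_i$ in periods $a+1,\ldots,e$ when one starts from $X_{a+1}=0$. Thus $\C_n=Z_{0,n}$, and the costs for disjoint intervals are independent. The preceding estimates use only the conclusions of Lemma~\ref{lm:shelf}, so they hold for each restarted system.

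In such a system we call $t\in[a,e]$ a \emph{renewal time} if $t=e$ or $W_t\le s_{t+1}^+$. Since $W_a=0$, the time $a$ is a renewal time. If $t$ is not a renewal time, then $W_t>0$ and nothing is ordered in period $t+1$.

We split the cost as $Z_{a,e}=c_hH+B$, where $H=\sum_tW_t$ and
\begin{equation}\label{eq:B}
B=\sum_{i=a+1}^e\Big\{c(y_i-X_i)+c_pX_{i+1}^-+(1-Y_i)\big[L(X_i-D_i)-L(y_i-D_i)\big]\Big\}.
\end{equation}

\begin{lemma}\label{lm:cut}
There is a constant $A$, depending only on the model parameters, with the following properties.
\begin{enumerate}
\item[(a)] Each period costs between $0$ and $A$, and $\E Z_{a,e}\le A(1+\E D[a+1,e])$.
\item[(b)] A change of one pair $(D_j,Y_j)$ changes $B$ by at most $9\cb J$.
\item[(c)] For $a\le t\le e$, the difference $\Delta=Z_{a,e}-Z_{a,t}-Z_{t,e}$ satisfies $\E|\Delta|\le A$. On the event that $t$ is a renewal time, $|\Delta|\le A$.
\end{enumerate}
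\end{lemma}

\begin{proof}
(a) The first claim follows from $-J\le X_i\le y_i\le 2J$. The total quantity ordered is at most $S+D[a+1,e]$, and $X_{i+1}^-\le D_i$ for $i<n$. These facts bound $\E B$. By telescoping,
\[
W_t=\sum_{i\le t}\int_{X_i}^{y_i}\1\{D[i,t]<z\}\,dz .
\]
The limits of integration are $\F_{i-1}$-measurable, and $y_i=s_i$ when they differ. By \eqref{eq:shelf}, $\E H$ is then at most $K+1$ times the expected quantity ordered.

(b) Regard the sum of the terms $i>t$ in \eqref{eq:B} as a function of $x=X_{t+1}$. It is continuous and piecewise linear. Away from its breakpoints, let $r$ be the first period after $t$ with an order, if there is one. The terms after $r$ have slope zero, and the slope of term $r$ is at most $c+\cb$ in absolute value. The earlier terms reduce to $c_pX_{i+1}^-$. At most two of these are nonzero, because a backlog triggers an order in every period before $n$. The function is therefore Lipschitz with constant $4\cb$.

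A change of $D_j$ thus moves the later terms by at most $4\cb J$, and it moves term $j$ by at most $2\cb J$. A change of $Y_j$ affects only term $j$, by at most $\cb(y_j-X_j)\le3\cb J$.

(c) The Lipschitz bound and \eqref{eq:Theta} give $|\Delta-c_h\Theta_t|\le 8\cb J$. Now use \eqref{eq:R}, and note that $\Theta_t=0$ at a renewal time.
\end{proof}

The next bound supplies the tightness in Theorem~\ref{th:budget}. Its proof combines exponential tilting with the Harris inequality, as in the lower tail estimate of \citet{J90}.

\begin{proposition}\label{pr:variance}
For $\theta\ge0$ one has
\[
\log\E e^{-\theta(Z_{a,e}-\E Z_{a,e})}\le25\,\cb^2J^2(e-a)\theta^2 .
\]
In particular, $\Var Z_{a,e}\le50\,\cb^2J^2(e-a)$.
\end{proposition}

\begin{proof}
To simplify the notation, take $a=0$ and $e=n$. Let $\E_t$ be the expectation under the probability measure with density proportional to $e^{-\theta(W_1+\cdots+W_t)}$. By \eqref{eq:bdd} for one variable,
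\[
\log\E e^{-\theta H}=\sum_t\log\E_{t-1}e^{-\theta W_t}\le-\theta\sum_t\E_{t-1}W_t+n\theta^2S^2/8 .
\]
The restarted sum in \eqref{eq:Theta} is unaffected by a tilt of the earlier periods, so
\[
\E H-\sum_t\E_{t-1}W_t=\sum_j(\E_{j-1}-\E_j)\sum_{t>j}W_t=\sum_j(\E_{j-1}-\E_j)\Theta_j .
\]
Since $\E_j\Theta_j\ge e^{-\theta S}\E_{j-1}\Theta_j$, the $j$th summand is at most $\theta S\,\E_{j-1}R_j$. The density increases with the demands while $R_j$ decreases, so the Harris inequality gives $\E_{j-1}R_j\le\E R_j\le KS$. Hence
\[
\log\E e^{-\theta(H-\E H)}\le\tfrac12(2K+\tfrac14)S^2n\theta^2 .
\]
We have $c_h^2(2K+\frac14)S^2\le5\cb^2J^2$. We bound $B$ by Lemma~\ref{lm:cut}(b) and \eqref{eq:bdd}, and we combine the two estimates by H\"older's inequality, using $(\sqrt5+9/2)^2<50$. The variance bound follows on letting $\theta\downarrow0$.
\end{proof}

\section{Step One: Ruling Out Negative Jumps}\label{se:jumps}

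We now prove parts (i) and (ii) of Theorem~\ref{th:limits}. Write $b=b_n$, and take all limits along the given subsequence. Variances need not reflect the scale $b$, so we measure the spread of a variable $Z$ by
\[
d(Z)=\big\{\E[1\wedge(Z-Z')^2/b^2]\big\}^{1/2},
\]
where $Z'$ is an independent copy. This quantity is subadditive, and $d(Z)^2\le2\E|Z|/b$. By symmetrization, any median $m$ of $Z$ satisfies
\begin{equation}\label{eq:sym}
\P(|Z-m|>\epsilon b)\le2d(Z)^2/\epsilon^2\qquad\text{for }0<\epsilon\le1.
\end{equation}

\subsection{Blocks with Small Spread}

Fix $\eta\in(0,1)$ and divide the horizon into consecutive blocks. A block that starts after period $a$ ends at the first $e$ with $d(Z_{a,e})\ge\eta$, or at $n$ if there is none. By Lemma~\ref{lm:cut}, for large $n$ every block satisfies
\begin{equation}\label{eq:spread}
d(Z_{a,t})\le2\eta\quad\text{and}\quad d(Z_{t,e})\le5\eta\qquad\text{for }a\le t\le e .
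\end{equation}

\begin{lemma}\label{lm:count}
There is a constant $A_\xi$, depending only on the law of $\xi$, such that for large $n$ there are at most $A_\xi/\eta^2$ blocks.
\end{lemma}

\begin{proof}
Choose $\omega_0\in(0,1]$ with $|\E e^{i\omega\xi}|^2\ge3/4$ on $[0,\omega_0]$. Fix $k$, and suppose that there are more than $k$ blocks for infinitely many $n$. By Lemma~\ref{lm:cut}(c), restarting after each of the first $k$ blocks changes $\C_n$ by at most $kA=o(b)$ in $L^1$.

Let $\varphi_j$ be the characteristic function of the $j$th block cost divided by $b$. By independence, $\prod_{j\le k}|\varphi_j|^2\ge1/2$ on $[0,\omega_0]$ for large such $n$, and hence $\sum_{j\le k}(1-|\varphi_j|^2)\le\log2$. We average over $[0,\omega_0]$ and use
\[
1-\frac{\sin\omega_0x}{\omega_0x}\ge\frac{\omega_0^2}{7}(1\wedge x^2)
\]
to obtain $k\eta^2\le7\log2/\omega_0^2$.
\end{proof}

A block has a deviation of order $b$ with probability $O(\eta^2)$. The key point is that a downward deviation has the much smaller probability $O(\eta^4)$. We use the stopping argument of \citet{HJ74}, but we may stop only at renewal times, and the main work is to control the overshoot.

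\begin{lemma}\label{lm:square}
Fix $\epsilon\in(0,1]$, and suppose that $\delta=50\eta^2/\epsilon^2\le1/4$. If $m_e$ is the smallest median of $Z_{a,e}$, then uniformly over the blocks,
\begin{equation}\label{eq:square}
\P(Z_{a,e}-m_e\le-17\epsilon b)\le2\delta^2+o(1).
\end{equation}
If $\ell_n=o(b)$, the same bound holds for $\P(Z_{a,e}-m_e\ge17\epsilon b)$.
\end{lemma}

\begin{proof}
Let $m_t$ and $m_t'$ be the smallest medians of $Z_{a,t}$ and $Z_{t,e}$. Then $0\le m_{t+1}-m_t\le A$. By \eqref{eq:sym} and \eqref{eq:spread}, each of these variables is within $\epsilon b$ of its median with probability at least $1-\delta$. The difference $\Delta$ of Lemma~\ref{lm:cut}(c) satisfies $|\Delta|\le\epsilon b$ with probability $1-o(1)$. Since $3\delta<1$, for large $n$ we get
\begin{equation}\label{eq:medadd}
|m_t+m_t'-m_e|\le4\epsilon b\qquad\text{for }a\le t\le e .
\end{equation}

Choose integers $M\to\infty$ with $M=o(b)$. Divide the block into \emph{windows} by points $a=u_0<u_1<\cdots$, where a window ends as soon as its expected demand reaches $MJ$, or at $e$. If $(t,u]$ is contained in at most two adjacent windows, then $\E[Z_{a,u}-Z_{a,t}]=O(M)=o(b)$ by Lemma~\ref{lm:cut}. The reasoning that gave \eqref{eq:medadd} now gives
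\begin{equation}\label{eq:medslow}
m_u-m_t\le3\epsilon b .
\end{equation}

Put $N_t=Z_{a,t}-m_t$. Let $\tau$ be the first renewal time with $N_t\le-7\epsilon b$, and let $\tau=\infty$ if there is none. We claim that
\begin{equation}\label{eq:overshoot}
\P(\tau\le e,\ N_\tau<-11\epsilon b)=o(1).
\end{equation}

For each window $(u_j,u_{j+1}]$ other than the last, let $\rho_j$ be the first renewal time after $u_j$, and set
\[
Q_j=c_h\sum_{u_j<t\le\rho_j}W_t .
\]
If $u_j$ is not a renewal time, then no orders are placed in $(u_j,\rho_j]$, and only the last of these periods can have a backlog. Hence
\begin{equation}\label{eq:Q}
Q_j\le Z_{a,\rho_j}-Z_{a,u_j}\le Q_j+c_pJ .
\end{equation}
Consider the events
\begin{align*}
E_j&=\{\tau>u_j,\ u_j\text{ is not a renewal time},\ N_{u_j}+Q_j<-8\epsilon b\},\\
F_j&=\{D[u_j+1,u_{j+1}]<S\}.
\end{align*}
Since $\Var D_i\le J\,\E D_i$, Chebyshev's inequality gives $\P(F_j)\le\kappa:=M/(M-2)^2$.

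On the event in \eqref{eq:overshoot}, the renewal time $t$ that precedes $\tau$ has $N_t>-7\epsilon b$. Costs are non-negative, so $m_\tau-m_t>4\epsilon b$. By \eqref{eq:medslow} there is then a $j$ with $t<u_j<u_{j+1}<\tau\le u_{j+2}$. The stock $W_{u_j}\le S$ outlasts the window $(u_j,u_{j+1}]$, so $F_j$ occurs. Also $\rho_j=\tau$, and \eqref{eq:medslow} and \eqref{eq:Q} give $N_{u_j}+Q_j\le N_\tau+3\epsilon b$, so $E_j$ occurs. It therefore suffices to bound $\sum_j\P(E_j\cap F_j)$.

Given $\F_{u_j}$, both $\rho_j$ and $Q_j$ are non-increasing in the later demands, so $E_j$ is an increasing event. The event $F_j$ is decreasing and independent of $\F_{u_j}$. The Harris inequality gives $\P(E_j\cap F_j)\le\kappa\P(E_j)$.

On $E_j$, the bound \eqref{eq:Q} and the monotonicity of $m_t$ give $N_{\rho_j}\le-7\epsilon b$ for large $n$, so $\tau=\rho_j$. On $E_j\setminus F_j$ we also have $\rho_j\le u_{j+1}$. The events $E_j\setminus F_j$ thus put $\tau$ in different windows, and they are disjoint. Consequently,
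\begin{equation}\label{eq:disjoint}
\sum_j\P(E_j\cap F_j)\le\frac{\kappa}{1-\kappa}\sum_j\P(E_j\setminus F_j)\le\frac\kappa{1-\kappa}=o(1),
\end{equation}
which proves \eqref{eq:overshoot}.

Next, $\{\tau=t\}\in\F_t$ is independent of $Z_{t,e}$. By Lemma~\ref{lm:cut}(c) and \eqref{eq:medadd}, for large $n$,
\begin{equation}\label{eq:after}
\P(\tau\le e,\ |N_e-N_\tau|\ge6\epsilon b)\le\delta\,\P(\tau\le e).
\end{equation}
It follows that $(1-\delta)\P(\tau\le e)\le\P(N_e<-\epsilon b)\le\delta$, so $\P(\tau\le e)\le2\delta$. If $N_e\le-17\epsilon b$, then $\tau\le e$ because $e$ is a renewal time, and one of the events in \eqref{eq:overshoot} and \eqref{eq:after} occurs. This proves \eqref{eq:square}.

Finally, suppose that $\ell_n=o(b)$, and choose $M$ so that $M(\ell_n+1)=o(b)$. A window has at most $M(\ell_n+1)$ periods, so $N_t$ varies by at most $\epsilon b$ over two adjacent windows when $n$ is large. Let $\tau$ now be the first renewal time with $N_t\ge7\epsilon b$, and replace the last condition in $E_j$ by $N_{u_j}>8\epsilon b$.

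If $N_\tau>11\epsilon b$, the preceding renewal time again lies before two adjacent windows ending with the one that contains $\tau$, so some $E_j\cap F_j$ occurs. The events $E_j$ and $F_j$ are now independent, and on $E_j\setminus F_j$ we again have $\tau\in(u_j,u_{j+1}]$. Thus \eqref{eq:disjoint} and \eqref{eq:after} remain valid, and the last step applies with the signs reversed.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limits}(i) and (ii)}

Let $\xi_{n,j}$ be the restarted cost of block $j$, centered at its smallest median and divided by $b$. For fixed $\epsilon$, Lemmas~\ref{lm:count} and~\ref{lm:square} give
\[
\limsup_{n}\sum_j\P(\xi_{n,j}\le-17\epsilon)\le 2A_\xi\delta^2/\eta^2=O(\eta^2)\qquad\text{as }\eta\to0.
\]
We can now let $\eta=\eta_n\to0$ so slowly that \eqref{eq:spread} holds, the number of blocks is $o(b)$, and this sum tends to zero for every $\epsilon>0$.

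By \eqref{eq:sym}, the $\xi_{n,j}$ form a null array. By Lemma~\ref{lm:cut}(c), their sum differs from $\C_n/b$ by a constant and a term that vanishes in $L^1$. Hence $\xi$ is infinitely divisible, and \eqref{eq:null} gives $\nu(-\infty,0)=0$. If $\ell_n=o(b)$, the second part of Lemma~\ref{lm:square} gives $\nu(0,\infty)=0$ as well. \qed

\section{Step Two: A Bound on the Positive Jumps}\label{se:budget}

At the scale $\sqrt n$, a jump can come only from stock that is held for a long time. We therefore fix an integer $k\ge1$ and isolate the old stock
\[
V_t=W_t-W_t^k,\qquad T=\sum_tV_t .
\]

\begin{lemma}\label{lm:old}
In the system that runs over $(a,e]$ one has
\[
\Var T\le KS^2\Big(1+\frac{2(K+1)}k\Big)(e-a).
\]
\end{lemma}

\begin{proof}
We first check that for $u\ge t$,
\begin{equation}\label{eq:cov}
\Cov(V_t,V_u)\le\E\big[V_t\,(W_t-D[t+1,u])^+\big].
\end{equation}
If $u<t+k$, this follows from $0\le V_u\le(W_t-D[t+1,u])^+$. If $u\ge t+k$, write $V_u=(W_u-W_u^{u-t})+(W_u^{u-t}-W_u^k)$. The first term has the same two bounds, and the second is independent of $\F_t$.

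For $v\ge0$, the derivative of $x(x-v)^+$ is at most $2x\1\{x>v\}$, so
\[
V_t(W_t-v)^+\le W_t(W_t-v)^+-W^k_t(W_t^k-v)^+\le\int_{W_t^k}^{W_t}2x\1\{x>v\}\,dx .
\]
We take $v=D[t+1,u]$, apply Lemma~\ref{lm:layer}, and sum \eqref{eq:cov} to get
\begin{equation}\label{eq:varT}
\Var T\le\int_0^S4z\,\Sigma(z)\,dz,\qquad
\Sigma(z)=\sum_{t:\,i_t(z)\le t-k}\ \sum_{u\ge t}\P(D[i_t(z),u]<z).
\end{equation}

Fix $z$. The periods $t$ that share a value $i_t(z)=i$ form a stretch $\{i,\ldots,i+m-1\}$, and only stretches with $m>k$ contribute to $\Sigma(z)$. Put $p_r=\P(D[i,i+r]<z)$ for $i+r\le e$, and $p_r=0$ afterward. The $p_r$ are non-increasing, and $\sum_{r\ge1}p_r\le K$. The stretch contributes at most
\[
\sum_{r=1}^{m-1}rp_r+(m-1)\sum_{r\ge m}p_r .
\]
By Chebyshev's sum inequality, the first term is at most $Km/2$.

The second term is zero if the stretch ends at $e$. Otherwise $s_{i+m}\ge z$, and independence and \eqref{eq:shelf} give
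\[
\sum_{r\ge m}p_r\le p_{m-1}\sum_{u\ge i+m}\P(D[i+m,u]<z)\le(K+1)p_{m-1}.
\]
Since $(m-1)p_{m-1}\le K$, the second term is at most $K(K+1)$. There are at most $(e-a)/k$ contributing stretches, so $\Sigma(z)\le\{K/2+K(K+1)/k\}(e-a)$. The lemma now follows from \eqref{eq:varT}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:budget}]
Tightness follows from Proposition~\ref{pr:variance}. Consider a convergent subsequence. Divide the horizon into $\lfloor n^{1/4}\rfloor$ blocks of nearly equal length, and let $\bar Z_j$ and $\bar T_j$ be the cost and the old-stock sum of the $j$th restarted block, centered at their means. By Proposition~\ref{pr:variance} and Lemma~\ref{lm:cut}(c), the variables $\bar Z_j/\sqrt n$ form a null array with the same limit as $(\C_n-\E\C_n)/\sqrt n$.

A change in one demand moves $\sum_tW^k_t$ by at most $kJ$. For fixed $k$, Lemma~\ref{lm:cut}(b) and \eqref{eq:bdd} therefore give
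\[
\sum_j\P\big(|\bar Z_j-c_h\bar T_j|>\epsilon\sqrt n\big)\to0\qquad\text{for every }\epsilon>0 .
\]
Let $h$ be continuous, with compact support in $[\epsilon,\infty)$ and $0\le h(x)\le x^2$, and let $\zeta\in(0,1)$. If $\bar Z_j\ge\epsilon\sqrt n$ and $|\bar Z_j-c_h\bar T_j|\le\zeta\epsilon\sqrt n$, then $(1-\zeta)\bar Z_j\le c_h\bar T_j$. By \eqref{eq:null} and Lemma~\ref{lm:old},
\[
\int h\,d\nu=\lim_n\sum_j\E h(\bar Z_j/\sqrt n)\le\frac{c_h^2KS^2}{(1-\zeta)^2}\Big(1+\frac{2(K+1)}k\Big).
\]
Now let $k\to\infty$, $\zeta\downarrow0$, and $h(x)\uparrow x^2$ on $(0,\infty)$. Since $c_h^2KS^2=\Lambda S^2/J^2$, this gives both bounds.
\end{proof}

\section{Step Three: Seasons That Attain the Limits}\label{se:seasons}

A \emph{season of size $m\ge2$} consists of $m+3$ periods with the demands
\[
0,\quad J(1-IU),\quad\underbrace{0,\ \ldots,\ 0}_{m},\quad J .
\]
Here $I$ is a Bernoulli variable with mean
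\[
p=\frac{c_p+\gamma}{c_hm+3\cb}\sim\frac Km,
\]
and $U\in(0,1]$ is independent of $I$. Except in Remark~\ref{re:unimodal}, we take $U=1$.

\begin{lemma}\label{lm:season}
There is a constant $m_0$, with $m_0=2$ when $\gamma=0$, for which the following holds. If the horizon consists of seasons of size at least $m_0$, followed by two or more periods of zero demand, then the costs of the seasons are independent and the final periods cost nothing. A season of size $m$ costs $c_hJmIU+O(1)$, where the error is bounded by a constant that depends only on the model parameters.
\end{lemma}

\begin{proof}
Any two consecutive demands sum to at most $J$. For $i<n$ and $y>J$, the recursion \eqref{eq:rec} therefore gives $g_i(y)\ge c_h>0$, so $s_i\le J$.

Number the periods of one season by $0,\ldots,m+2$. On $0<y\le J$, the recursion gives
\[
g_{m+2}=-c_p,\qquad g_{m+1}=qc_h-(1-q)c_p,\qquad g_r=c_h+g_{r+1}^+\quad(2\le r\le m).
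\]
Hence $s_{m+2}=J$, so each season ends with zero inventory, and the seasons are independent. We also get $s_2=\cdots=s_m=0$ and $g_2\le mc_h$. Splitting according to the value of $I$, we then find
\[
g_1(J)\le-(1-p)c_p+p(m+1)c_h=\gamma-2p\cb .
\]
If $\gamma=0$, this is negative and $s_1=J$. If $\gamma>0$, choose $m_0$ so that $2p\cb\le\gamma$ for $m\ge m_0$. Then
\[
g_0(J)=qc_h+(1-q)(p\cb-c_p)+g_1(J)^+\le-p\cb<0,
\]
so $s_0=J$.

In either case the inventory is raised to $J$ before the random demand, and $JIU$ is left over. Each of the periods $2,\ldots,m$ costs $c_hJIU$, and the other four have bounded cost. In the final periods $g_i(y)\ge0$ for $y>0$, strictly so when $i<n$, and nothing is ordered.
\end{proof}

When $q=1$, $c=0$, and $c_h=c_p=J=1$, the same formulas give $s_0=s_{m+1}=0$. The season then costs exactly $(m+1)I$, with $p=1/(m+6)$. The sizes $m=2^j$ and the Borel--Cantelli lemma give the example of the introduction.

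\begin{proof}[Proof of Theorem~\ref{th:limits}(iii) and of the converse in Theorem~\ref{th:budget}]
First let $\nu=\sum_r\lambda_r\delta_{x_r}$ have finitely many atoms $x_r>0$. For each $r$, take $\lfloor\lambda_rm_r/K\rfloor$ seasons of size $m_r=\lfloor x_rb_n/(c_hJ)\rfloor$. Together they occupy
\[
(1+o(1))\sum_r\frac{\lambda_rm_r^2}{K}=(1+o(1))\,\frac{b_n^2}{\Lambda}\int x^2\,\nu(dx)
\]
periods. For large $n$ they fit into the horizon, with at least two periods to spare, if $b_n=o(\sqrt n)$, or if $b_n=\sqrt n$ and $\int x^2\,d\nu<\Lambda$. We give the remaining periods zero demand.

There are $O(b_n)$ seasons, so the bounded errors in Lemma~\ref{lm:season} have total variance $o(b_n^2)$. The Poisson limit for the binomial law now yields
\[
\frac{\C_n-\E\C_n}{b_n}\Longrightarrow\sum_rx_r(\Pi_r-\lambda_r),
\]
where the $\Pi_r$ are independent Poisson variables with means $\lambda_r$.

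For a given sequence $b_n$, the set of attainable limits is weakly closed, by a diagonal argument. Translates of the laws just obtained are dense among the infinitely divisible laws with no negative jumps, and this proves Theorem~\ref{th:limits}(iii).

For Theorem~\ref{th:budget}, recall that a centered law of this kind with finite variance has the log-characteristic function
\[
\int_{[0,\infty)}\frac{e^{i\omega x}-1-i\omega x}{x^2}\,\mu(dx),
\]
where the integrand is $-\omega^2/2$ at zero and the mass of $\mu$ is the variance. If that mass is at most $\Lambda$, then $\mu$ is a weak limit of finitely supported measures on $(0,\infty)$ of mass less than $\Lambda$. The integrand is bounded and continuous, so the diagonal argument applies again, now with centering at the mean.
\end{proof}

\begin{remark}[Unimodality Does Not Restore Normality]\label{re:unimodal}
Take as many seasons of size $\lfloor\sqrt n\rfloor$ as fit into $n-2$ periods, and let $U$ be uniform. Then $\ell_n=O(\sqrt n)$, and $(\C_n-\E\C_n)/\sqrt n$ converges to a centered compound Poisson law with rate $K$ and jumps that are uniform on $[0,c_hJ]$. Thus the hypothesis of Theorem~\ref{th:limits}(ii) cannot be relaxed to $\ell_n=O(b_n)$.

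Each demand law in this example is a weak limit of unimodal densities on $[0,J]$. For fixed $n$, such an approximation makes the functions $G_i$ converge uniformly. Along a subsequence, the levels $s_i$ with $i<n$ then converge to minimizers of the limiting $G_i$, and the cost of the first $n-1$ periods converges in law and in mean. The sign conditions used for these levels in Lemma~\ref{lm:season} are strict, so its description of these periods holds for any choice of minimizers. Since the last period has bounded cost, a diagonal argument gives the same non-Gaussian limit for an array of unimodal densities.
\end{remark}

\section{Consequences and Open Problems}

Optimality controls the two tails of the cost very differently. By Proposition~\ref{pr:variance}, every demand array satisfies, for $r>0$,
\[
\P(\C_n\le\E\C_n-r)\le\exp\Big\{-\frac{r^2}{100\,\cb^2J^2n}\Big\},\qquad
\P(\C_n\ge\E\C_n+r)\le\frac{50\,\cb^2J^2n}{r^2}.
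\]
The second bound has the right order. If the horizon is filled with seasons of size $m$, where $m/\sqrt n\to\infty$ and $m\le n/2$, then Lemma~\ref{lm:season} gives an excess cost of order $m$ with a probability of order $n/m^2$. \citet{AS18} state a two-sided Hoeffding bound for identically distributed demands. Only its lower half extends uniformly to changing demands.

Two questions at the critical scale are not settled here. When $q<c_p/\cb$, we have placed the largest value of $\int x^2\,d\nu$ between $\Lambda$ and $4\Lambda$, but we have not determined it. The difficulty is that the manager may then stock for two periods at once. Also, for every $q$, one would like to know which Gaussian variances can accompany a given L\'evy measure when the total variance exceeds $\Lambda$.

Finally, one can add a fixed cost for each order. It may then pay to buy units with a long expected shelf life, so Lemma~\ref{lm:shelf} is no longer available. It would be interesting to know whether Theorem~\ref{th:limits}(i) still holds for optimal $(s,S)$ policies.

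\end{document}
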